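\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Short Proof of the Asymptotic Capacity of the Gaussian Single Source Multiple Relay Single Destination Mesh Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the Gaussian network with one source, one destination, and several full-duplex relays, each with a nonzero gain to the destination. Ong and Motani showed that, as the relay powers grow, the capacity tends to that of a single receiver observing all the antennas, and that compress-and-forward approaches this limit. Their proof rests on a coding theorem for the multiple relay channel and on a Gaussian form of the Markov lemma. We give a short proof in which the only coding theorem is Shannon's point-to-point theorem. The best estimate of a source symbol splits into one locally computable term per node. Each relay rounds its term and transmits the residue modulo an integer, and the channel adds the residues. The relays use no codebooks and decode nothing. Under Ong and Motani's assumption that the gains between relays are also nonzero, their own compress-and-forward rate has the same limit. For fixed gains and a common relay power $P$, our code comes within $O(\log P/P)$ of the capacity.
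\end{abstract}

\section{Introduction}

Exact capacity results for wireless networks with relays are scarce, and they often depend on elaborate coding theorems. One setting with a simple answer is the \emph{mesh network}, in which the relays have far more power than the source. Ong and Motani \cite{om} studied its Gaussian single source multiple relay single destination (SSMRSD) form. Their main result \cite[Theorem 3]{om} says that the compress-and-forward rate approaches the capacity as the relay powers grow, and that the limit is the rate across the cut separating the source from all other nodes.

In compress-and-forward, introduced by Cover and El Gamal \cite{ce}, a relay sends a quantized and compressed description of its observation without decoding the message. The proof in \cite{om} invokes the extension of this strategy to several relays by Kramer \emph{et al.} \cite[Theorem 3]{kgg}. That theorem involves block Markov coding, distributed binning, and decoding of the relay codewords at the other relays. For Gaussian signals it also needs a generalization of the Markov lemma. The upper bound in \cite{om} uses the cut-set theorem and the optimality of jointly Gaussian inputs.

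We show that none of these tools is needed. Our approach has two steps. First, the signals that the nodes would receive if the relays were silent determine every received signal, which gives the upper bound. Second, the destination needs only one linear combination of those signals, and this combination is a sum of terms known to individual nodes. The relays can therefore deliver it by addition over the air, one symbol at a time.

The contributions of this paper are the following.
\begin{enumerate}
\item We give a scalar compress-and-forward code, with full-duplex relays and known gains, and bound its rate using only the point-to-point coding theorem.
\item We deduce the capacity theorem of \cite{om}. For the limit of the capacity we need only nonzero relay-destination gains. Our code differs from the one in \cite{kgg}, so we also check the theorem for the particular rate expression of \cite{om}, under the assumption made there that the gains between relays are nonzero.
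\item With fixed gains, $K$ relays, and a common relay power $P$, we show that our code is within $O(\log P/P)$ of the limit. If all gains are nonzero, the rate expression of \cite{om} falls short of the limit by at least a constant times $P^{-1/K}$ for large $P$.
\end{enumerate}

The limit can also be obtained from the noisy network coding bound of Lim \emph{et al.} \cite{nnc}, which avoids binning but is itself a network coding theorem. For a single relay of unlimited power, Tian and Yener \cite[Proposition 1]{ty} observe that a vanishing share of the time provides a noiseless relay link; their rates are then obtained from a compress-and-forward theorem. Several of our ingredients are known. Recovering a sum from linearly binned terms goes back to K\"orner and Marton \cite{km}, with Gaussian versions by Nazer and Gastpar \cite{ng} and by Krithivasan and Pradhan \cite{kp}. Sending a residue in place of a bin codeword is the modulo-lattice modulation of Kochman and Zamir \cite{kz}, and Guo \emph{et al.} \cite{gdy} use modulo quantization in primitive relay and diamond channels. Gastpar and Vetterli \cite{gv} bound relay network capacity from below through the estimation error of an uncoded scheme, as we do. What we add is the splitting \eqref{eq:split}, which cancels all relay interference in the sum although no node learns the interference it receives, and the resulting proof.

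Section~\ref{sec:model} describes the model. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:ach} constructs the code. Section~\ref{sec:cap} combines them into the capacity theorem. Section~\ref{sec:power}, which the proof does not use, treats the speed of convergence. Section~\ref{sec:concl} concludes.

\section{Channel Model}\label{sec:model}

Node 1 is the source, node $T$ is the destination, and $\cR=\{2,\dots,T-1\}$ is the set of $K=T-2\ge1$ relays. In each time slot, node $j\in\{2,\dots,T\}$ receives
\begin{equation}\label{eq:model}
Y_j=V_j+\sum_{i\in\cR\setminus\{j\}}\sqrt{\lambda_{ij}}\,X_i,
\qquad\text{where}\qquad
V_j=\sqrt{\lambda_{1j}}\,X_1+Z_j .
\end{equation}
The gains $\lambda_{ij}\ge0$ are known to all nodes. The noises $Z_j\sim\mathcal N(0,N_j)$, with $N_j>0$, are independent across nodes and slots. The source input depends only on the message. The relays transmit and receive simultaneously, and the input $X_i(t)$ of relay $i$ in slot $t$ is a function of $Y_i(1),\dots,Y_i(t-1)$. The expected power of node $i$, averaged over the block, is at most $P_i$, where $P_i>0$. The capacity $C$ is the supremum of the rates achievable with vanishing error probability.

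Logarithms are natural. We write $V=(V_2,\dots,V_T)$ and
\begin{equation}
\Gamma=\sum_{j=2}^T\frac{\lambda_{1j}}{N_j},\qquad
C_\infty=\frac12\log(1+P_1\Gamma),\qquad
\rho=\min_{i\in\cR}\lambda_{iT}P_i .
\end{equation}

Apart from elementary properties of entropy and mutual information, we use one result.

\medskip\noindent
\textbf{Shannon's theorem} \cite[Section 7.3]{gallager}. \emph{Consider a memoryless point-to-point channel whose input $X$ and output $U$ lie in Euclidean spaces. If the average of $\|X\|^2$ per channel use is limited to $P>0$, the capacity is $\sup\{I(X;U):E\|X\|^2\le P\}$.}

\section{A Capacity Upper Bound and Independent Gaussian Inputs}\label{sec:upper}

\begin{thm}\label{thm:upper}
For all gains and all relay powers,
\begin{equation}\label{eq:upper}
C\le C_\infty=\max I(X_1;Y_\cR,Y_T\mid X_\cR),
\end{equation}
where the maximum is over input distributions with $E[X_i^2]\le P_i$. Independent Gaussian inputs attain it.
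\end{thm}

\emph{Proof:} Divide each $V_j$ by $\sqrt{N_j}$, and rotate the resulting vector so that the signal lies along the first axis. The first coordinate is then $\sqrt\Gamma X_1$ plus standard Gaussian noise, and the other coordinates are independent noise. Hence $I(X_1;V)\le C_\infty$, with equality for $X_1\sim\mathcal N(0,P_1)$. Since $X_\cR\to X_1\to V$ is a Markov chain,
\[
I(X_1;Y_\cR,Y_T\mid X_\cR)=I(X_1;V\mid X_\cR)=I(X_1;V)-I(X_\cR;V).
\]
The last term vanishes for independent inputs. This proves the claims about the maximum.

Now fix any code. The relay inputs in slot $t$ are determined by the earlier received signals. By \eqref{eq:model} and induction on $t$,
\begin{equation}\label{eq:sim}
\text{every $Y_j(t)$ is a function of $V(1),\dots,V(t)$.}
\end{equation}
A receiver that observes $V$ can therefore reproduce the destination's decision. By Shannon's theorem for the channel $X_1\mapsto V$, we get $C\le C_\infty$. \hfill$\square$

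\section{Achievable Rates}\label{sec:ach}

\subsection{Splitting the Best Estimate}

Put
\begin{equation}
D=\frac{P_1}{1+P_1\Gamma},\qquad c_j=\frac{D\sqrt{\lambda_{1j}}}{N_j},\qquad \hat X=\sum_{j=2}^Tc_jV_j .
\end{equation}
For $X_1\sim\mathcal N(0,P_1)$, this is the minimum mean square error estimate of $X_1$ from $V$. Indeed, the error $X_1-\hat X=(D/P_1)X_1-\sum_jc_jZ_j$ is uncorrelated with each $V_j$, hence independent of $V$, and it has variance $D$. Note that $C_\infty=\frac12\log(P_1/D)$.

Multiply \eqref{eq:model} by $c_j$, sum over $j$, and group the interference terms by their \emph{transmitter}. Whatever the relays send, we obtain
\begin{equation}\label{eq:split}
\hat X=c_TY_T+\sum_{i\in\cR}S_i,
\qquad\text{where}\qquad
S_i=c_iY_i-\Bigg(\sum_{\substack{j=2\\ j\ne i}}^Tc_j\sqrt{\lambda_{ij}}\Bigg)X_i .
\end{equation}
Relay $i$ can compute $S_i$ from its own received and transmitted symbols.

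\subsection{A Scalar Compress-and-Forward Code}

Assume $\rho\ge1$, let $M=\lfloor\sqrt\rho\rfloor$, and fix a scale $A>0$. For real $s$, let $\langle s\rangle$ be a nearest integer, and let $[s]$ be the residue of $s$ modulo $2M$ in $[-M,M)$.

Time is divided into frames of $n+1$ slots. The source is silent in the last slot of a frame, and the relays are silent in the first. For $t=1,\dots,n$, relay $i$ \emph{quantizes} $AS_i(t)$ by rounding, \emph{compresses} the result to one of $2M$ residues, and \emph{forwards}
\begin{equation}\label{eq:relay}
X_i(t+1)=\frac{\big[\langle AS_i(t)\rangle\big]}{\sqrt{\lambda_{iT}}}.
\end{equation}
Every such symbol satisfies $X_i^2\le M^2/\lambda_{iT}\le P_i$. The destination computes
\begin{equation}
U(t)=\frac1A\big[Ac_TY_T(t)+Y_T(t+1)\big].
\end{equation}
By \eqref{eq:model} and \eqref{eq:relay}, we have $Y_T(t+1)\equiv V_T(t+1)+\sum_{i\in\cR}\langle AS_i(t)\rangle$ modulo $2M$. Thus \eqref{eq:split} gives
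\begin{equation}\label{eq:U}
AU(t)=\big[A\hat X(t)+e(t)\big],\qquad |e(t)|\le|V_T(t+1)|+K/2,
\end{equation}
where $e(t)$ is $V_T(t+1)$ plus the $K$ rounding errors.

\subsection{The Rate of the Code}

Let the source symbols $X_1(1),\dots,X_1(n)$ of a frame be independent $\mathcal N(0,P_1)$. Then
\[
E[e(t)^2]\le\sigma^2,\qquad\text{where}\qquad\sigma^2=2(\lambda_{1T}P_1+N_T)+K^2/2 .
\]
For all real $x$ and $e$,
\begin{equation}\label{eq:mod}
([x+e]-x)^2\le9e^2+9x^2\,\mathbf 1\{|x|>M/2\}.
\end{equation}
To see this, note that the left side equals $e^2$ if $|x|\le M/2$ and $|e|<M/2$. In the remaining cases use $|[x+e]-x|\le M+|x|$. This is at most $3|x|$ if $|x|>M/2$, and at most $3|e|$ if $|x|\le M/2\le|e|$.

Applying \eqref{eq:mod} to \eqref{eq:U} gives $E[(U(t)-\hat X(t))^2]\le\varepsilon$, where
\begin{equation}\label{eq:eps}
\varepsilon=\frac{9\sigma^2}{A^2}+9E\Big[\hat X^2\,\mathbf 1\Big\{|\hat X|>\frac M{2A}\Big\}\Big],
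\qquad \hat X\sim\mathcal N(0,P_1-D).
\end{equation}
By \eqref{eq:sim}, $U(t)-\hat X(t)$ is a function of the vectors $V$ in the frame, and the centered error $X_1(t)-\hat X(t)$ is independent of these vectors. Hence $E[(X_1(t)-U(t))^2]\le D+\varepsilon$. Write $X_1^n$ and $U^n$ for the source symbols and the estimates in one frame. Conditioning reduces differential entropy, and the Gaussian law maximizes it for a given second moment, so
\begin{equation}\label{eq:info}
I(X_1^n;U^n)\ge\sum_{t=1}^n\Big(h\big(X_1(t)\big)-h\big(X_1(t)-U(t)\big)\Big)\ge\frac n2\log\frac{P_1}{D+\varepsilon}.
\end{equation}

The relays start afresh in every frame. Successive frames are therefore uses of a memoryless point-to-point channel $X_1^n\mapsto U^n$. By Shannon's theorem with the constraint $nP_1$ per frame, all rates below $I(X_1^n;U^n)/(n+1)$ per slot are achievable. Since $\varepsilon$ does not depend on $n$, we may let $n$ grow in \eqref{eq:info}. This proves the following theorem.

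\begin{thm}\label{thm:ach}
Let $\rho\ge1$ and $A>0$. For arbitrary gains between the relays, the scalar compress-and-forward code achieves every rate below
\begin{equation}
R_A=C_\infty-\frac12\log\Big(1+\frac\varepsilon D\Big),
\end{equation}
where $\varepsilon$ is given by \eqref{eq:eps}.
\end{thm}

\section{The Capacity of the Gaussian SSMRSD Mesh Network}\label{sec:cap}

Fix $P_1$, the noise variances, and the gains, with $\lambda_{iT}>0$ for every relay. Let all the relay powers tend to infinity, at any relative speeds. Then $M\to\infty$, and with $A=\sqrt M$ both terms of \eqref{eq:eps} tend to zero. Theorems~\ref{thm:upper} and~\ref{thm:ach} give $R_A\le C\le C_\infty$ and $R_A\to C_\infty$. This determines the limit of the capacity.

It remains to compare this limit with the particular compress-and-forward rate in \cite[Theorem 2]{om}, which we call $R_{\rm CF}$. It is the supremum, over quantization noise variances $Q_j>0$, of
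\begin{equation}\label{eq:cf}
\frac12\log\Bigg(1+\frac{\lambda_{1T}P_1}{N_T}+\sum_{j\in\cR}\frac{\lambda_{1j}P_1}{N_j+Q_j}\Bigg),
\end{equation}
subject to the finitely many constraints
\begin{equation}\label{eq:cfcon}
\frac{\Lambda_{\mathcal S}}{\prod_{j\in\mathcal S}Q_j}\le
\prod_m\Bigg(1+\frac{\sum_{i\in\mathcal B_m}\lambda_{ir(m)}P_i}{\lambda_{1r(m)}P_1+N_{r(m)}}\Bigg).
\end{equation}
Here $\mathcal S$ ranges over the nonempty subsets of $\cR$, $\{\mathcal B_m\}$ ranges over the partitions of $\mathcal S$, and $r(m)\in\{2,\dots,T\}\setminus\mathcal B_m$. The quantity $\Lambda_{\mathcal S}$ is the determinant of the covariance matrix of $(V_j)_{j\in\mathcal S}$, for $X_1\sim\mathcal N(0,P_1)$, after $Q_j$ is added to each diagonal entry.

We use only this definition, and we follow the limiting step of \cite[Section 6]{om}. Suppose, as is done there, that the gains between relays are also positive. The left side of \eqref{eq:cfcon} does not involve the relay powers, while the right side tends to infinity. Thus every fixed choice of the $Q_j$ is eventually feasible. The expression \eqref{eq:cf} never exceeds $C_\infty$, and it tends to $C_\infty$ as the $Q_j$ tend to zero. Hence $R_{\rm CF}\to C_\infty$. We have now proved the following theorem, which contains \cite[Theorem 3]{om}.

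\begin{thm}\label{thm:cap}
Consider the Gaussian SSMRSD mesh network with fixed source power, noise variances, and gains, where $\lambda_{iT}>0$ for all $i\in\cR$. As $P_i\to\infty$ for all $i\in\cR$, the capacity converges to
\begin{equation}
\max_{\substack{\text{\rm independent Gaussian inputs}\\ E[X_1^2]\le P_1}}I(X_1;Y_\cR,Y_T\mid X_\cR)
=\frac12\log\Bigg(1+P_1\sum_{j=2}^T\frac{\lambda_{1j}}{N_j}\Bigg),
\end{equation}
and the scalar compress-and-forward code achieves rates converging to the same value. If also $\lambda_{ij}>0$ for all distinct $i,j\in\cR$, then $R_{\rm CF}$ converges to this value, so that $C-R_{\rm CF}\to0$.
\end{thm}

The achievability of $R_{\rm CF}$ at each finite power is a separate statement, \cite[Theorem 2]{om}. We neither use it nor reprove it.

\section{The Effect of Relay Power}\label{sec:power}

A better choice of $A$ gives a speed of convergence. Let $\rho\ge4$, and take $A=M/(2\tau)$ with $\tau^2=8P_1\log M$. We have $E[\hat X^4]\le3P_1^2$ and
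\[
\Pr(|\hat X|>\tau)\le2\exp\big(-\tau^2/(2P_1)\big)=2M^{-4}.
\]
By the Cauchy--Schwarz inequality, the expectation in \eqref{eq:eps} is at most $\sqrt6P_1/M^2$. Since $\frac12\log(1+\varepsilon/D)\le\varepsilon/(2D)$, it follows that
\begin{equation}\label{eq:speed}
0\le C_\infty-C\le C_\infty-R_A\le(1+P_1\Gamma)\,\frac{144\sigma^2\log M+12}{M^2}=O\Big(\frac{\log\rho}\rho\Big).
\end{equation}
The implied constant depends only on $K$, $P_1$, the noise variances, and the gains from the source.

For comparison, let all gains be positive and fixed, and let every relay have power $P\ge1$. In \eqref{eq:cfcon}, take $\mathcal S=\cR$ as a single block, with $r(1)=T$. Since $\Lambda_\cR\ge\prod_{j\in\cR}N_j$, feasibility forces $\prod_{j\in\cR}Q_j\ge\kappa/P$ for a constant $\kappa>0$. Some $Q_j$ is therefore at least $(\kappa/P)^{1/K}$, and \eqref{eq:cf} gives
\[
C_\infty-R_{\rm CF}\ge\kappa'P^{-1/K}
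\]
for another constant $\kappa'>0$. With two or more relays, the scalar code thus exceeds $R_{\rm CF}$ for all sufficiently large $P$. The constants in \eqref{eq:speed} are crude, and we make no claim of an improvement at moderate powers.

\section{Conclusions}\label{sec:concl}

We have derived the asymptotic capacity of the Gaussian SSMRSD mesh network, with nonzero relay-destination gains, from the point-to-point coding theorem alone. The vector $V$ determines everything that the destination can learn, and the single combination $\hat X$ of its entries is enough to reach the capacity. Because $\hat X$ splits into local terms, powerful relays can convey it by rounding, reducing modulo an integer, and transmitting simultaneously.

\begin{thebibliography}{99}

\bibitem{om} L.~Ong and M.~Motani, ``On the capacity of the single source multiple relay single destination mesh network,'' arXiv:cs/0702154, 2007.

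\bibitem{ce} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.

\bibitem{kgg} G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, 2005.

\bibitem{nnc} S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{ty} Y.~Tian and A.~Yener, ``The Gaussian interference relay channel: Improved achievable rates and sum rate upperbounds using a potent relay,'' arXiv:1102.0043, 2011.

\bibitem{km} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{ng} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

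\bibitem{kp} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

\bibitem{kz} Y.~Kochman and R.~Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{gdy} Y.~Guo, S.~C. Draper, and W.~Yu, ``Modulo quantization coding for primitive relay and diamond channels with correlated noises,'' arXiv:2606.22313, 2026.

\bibitem{gv} M.~Gastpar and M.~Vetterli, ``On the capacity of large Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.

\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\end{thebibliography}

\end{document}
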